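# A strongly polynomial submodular network simplex method

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic pivot rule is given under which the primal simplex method solves the minimum cost submodular flow problem in a strongly polynomial number of pivots, degenerate ones included. The rule prescribes the entering as well as the leaving variable, and every entering variable has an improving reduced cost. The bases used consist of a spanning tree and chains of tight sets; every extreme point has such a basis and can serve as the start. With $n$ vertices, $m$ edges, and submodular constraints confined to disjoint sets of at most $k$ vertices, there are $O(n(m+nk)(m+n\log k))$ pivots. The case $k=n$ is the general problem. The case $k=1$ is the minimum cost flow problem, where the bound $O(nm^2)$ removes a logarithmic factor from Orlin's.

## 1. Introduction

Throughout, $G=(V,E)$ is a directed graph with $n\ge2$ vertices and $m$ edges. Edge $j$ runs from $t(j)$ to $h(j)$, and has a real cost $c_j$ and a capacity $u_j\in(0,\infty]$. The incidence matrix $A$ is signed so that $(Ax)_v$ is the net flow into $v$. The minimum cost flow problem is

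$$\min\ cx\quad\text{subject to}\quad Ax=b,\quad 0\le x\le u, \tag{1}$$

and the transshipment problem is its uncapacitated case.

Now let $V$ be partitioned into *cells* of at most $k$ vertices. On the subsets of each cell $W$ let $g$ be a submodular function with values in $\mathbb R\cup\{\infty\}$, with $g(\emptyset)=0$ and $g(W)$ finite. Writing $z=Ax$ and $z(S)=\sum_{v\in S}z_v$, we consider

$$\begin{array}{rl}\min& cx,\\ \text{subject to}& z(S)\le g(S),\quad z(W)=g(W)\qquad(W\text{ a cell},\ S\subset W),\\ &0\le x\le u.\end{array}\tag{2}$$

For $k=1$ this is (1). With a single cell it is the submodular flow problem of Edmonds and Giles [7]; their crossing families give no further non-empty polyhedra [9].

Cunningham [3] proved that the primal simplex method for (1) is finite when its bases are kept strongly feasible. Finiteness does not exclude exponentially many pivots [19], or even exponentially many consecutive degenerate ones [4], so for more the entering variable must be chosen with care. Runs of degenerate pivots are bounded in [1, 4], and for general linear programs in [12]. The total number of pivots was bounded by Orlin [13]. His rule solves (1) in $O(nm^2\log n)$ pivots, and in $O(nm\log nC)$ pivots for integer costs of magnitude at most $C$. Tarjan [18] reduced the time per pivot.

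Problem (2) has polynomial algorithms of other kinds [5, 8], and a simplex method for it was developed by Barahona and Cunningham [2]. We know of no polynomial bound for that method, or for any other deterministic primal simplex method for (2). Two general results come close. The randomized method of Dadush and Hähnle [6] applies to polytopes with well-conditioned bases, and its pivot count does not depend on the number of constraints. However, it follows auxiliary objectives and may increase $cx$. Sanità [15] obtains $O(d^3)$ improving pivots on a polytope in $\mathbb R^d$, guided by a known optimum, but requires all extreme points to be 0/1 vectors.

Our main result, Theorem 2, is that a primal simplex method with strongly feasible bases solves (2) in

$$O\bigl(n(m+nk)(m+n\log k)\bigr)$$

pivots, and in $O(n(m+nk)\log nC)$ pivots for integer costs. It needs no advance knowledge of an optimum. Unlike the rule of [3], it restricts the entering variable. For (1) itself the gain over [13] is a factor $\log n$ in the strongly polynomial bound.

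The treatment of edges follows Orlin's premultiplier method. His count charges pivots to individual constraints, and (2) has exponentially many of these. The principal new device is a system of "levels" and "ceilings" that allows pivots on set constraints to be charged to pairs of vertices instead. The levels are akin to the labels of Fujishige and Zhang [10] and the approximate weight splittings of Shigeno and Iwata [16]. The use of proximity goes back to Tardos [17]. Saving a logarithm by a geometric sum over scales is in the spirit of Radzik and Goldberg's analysis of cycle canceling [14].

## 2. Preliminaries

We assume that $\sum_W g(W)=0$, which is necessary for feasibility. We also assume that shrinking every cell leaves a connected graph, since otherwise (2) decomposes. A subset $S$ of a cell is *tight* if $z(S)=g(S)$. For $p\in\mathbb R^V$ put $\operatorname{osc}p=\max_v p_v-\min_v p_v$.

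Suppose that each cell is partitioned into an ordered list of non-empty *blocks* $B_1,\dots,B_\ell$. The sets $P_i=B_1\cup\dots\cup B_i$, $0\le i\le\ell$, are the *initial sets* of the cell, and we write $P(B_i)=P_{i-1}$. A *basis* consists of

- such partitions, with $g$ finite on all initial sets;
- a spanning tree $T$ of the graph obtained by shrinking every block;
- a partition of $E-T$ into sets $L$ and $U$, with $u$ finite on $U$.

Its *basic solution* is the unique $x$ that is $0$ on $L$, equals $u$ on $U$, and makes all initial sets tight. This is a basis of (2) in the usual sense. The non-basic variables are the edges outside $T$ and the slacks of the sets $P_i$, $0<i<\ell$. The basis is *feasible* if $x$ is. Feasibility can be tested one block at a time.

**Proposition 1.** *Suppose that all initial sets are tight, and that $z(P(B)\cup X)\le g(P(B)\cup X)$ for every block $B$ and every $X\subseteq B$. Then $z(S)\le g(S)$ for every subset $S$ of a cell.*

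**Proof.** We may assume that $g(S)$ is finite. By hypothesis and submodularity,

$$z(S\cap B_i)\le g(P_{i-1}\cup(S\cap B_i))-g(P_{i-1})\le g(S\cap P_i)-g(S\cap P_{i-1}). \tag{3}$$

Now sum over $i$. ∎

Each edge $j$ gives two *arcs*: a forward arc from $t(j)$ to $h(j)$ of cost $c_j$, and a reverse arc of cost $-c_j$. The *available* arcs are the forward arcs of $T\cup L$ and the reverse arcs of $T\cup U$. For an arc $a$ and $p\in\mathbb R^V$ put

$$c^p(a)=c(a)+p_{t(a)}-p_{h(a)},$$

and write $c^p_j$ when $a$ is the forward arc of $j$.

The *node numbers* $\pi$ of a basis are constant on blocks and satisfy $c^\pi_j=0$ on $T$. They are unique up to an additive constant. If a vector is constant on a block $B$, its value there carries the subscript $B$. Every $x$ for which all cells are tight satisfies

$$cx=\sum_j c^\pi_jx_j+\sum_W\Bigl(\pi_{B_\ell}\,g(W)-\sum_{0<i<\ell}(\pi_{B_{i+1}}-\pi_{B_i})\,z(P_i)\Bigr). \tag{4}$$

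Thus the slack of $P_i$ has reduced cost $\pi_{B_{i+1}}-\pi_{B_i}$.

The *violation* $\delta$ of a basis is the largest of $0$, the numbers $-c^\pi(a)$ for available arcs $a$, and the numbers $\pi_B-\pi_{B'}$ for blocks $B$ earlier than $B'$ in the same cell. By (4), a feasible basis with $\delta=0$ is optimal.

## 3. The submodular flow problem

Steps (i)–(iv) describe one pivot from a feasible basis.

*Simplex algorithm*

(i) If $\delta=0$, stop. Otherwise choose an available arc $a$ with $c^\pi(a)<0$, or a block $B$ with $\pi_B>\pi_{B'}$, where $B'$ is the next block in its cell.

(ii) In the first case add the edge of $a$ to $T$. In the second case *merge* $B$ and $B'$ into one block. The edges of $T$ now contain exactly one cycle on the blocks, possibly a loop. Direct it along $a$ in the first case, and along the former tree path from $B$ to $B'$ in the second. It enters each of its blocks $D$ at a vertex $\operatorname{in}(D)$ and leaves at a vertex $\operatorname{out}(D)$.

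(iii) Send around the cycle the largest amount $\theta$ permitted by the bounds on its edges and by the constraints for the sets $P(D)\cup X$, where $D$ is on the cycle and $\operatorname{in}(D)\in X\subseteq D-\{\operatorname{out}(D)\}$. If $\theta=\infty$, stop; (2) is unbounded.

(iv) Choose a constraint that determines $\theta$. If it is a bound, move its edge from $T$ to $L$ or $U$ accordingly. If it belongs to $P(D)\cup X$, *split* $D$ into $X$ followed by $D-X$.

Either action in (iv) breaks the cycle and leaves a spanning tree. The flow change in (iii) preserves $z(D)$ for every block $D$ present after (ii). So by Proposition 1, step (iii) is the full ratio test for (2), and by (4) the four steps are an ordinary primal simplex pivot.

## 4. A perturbation

We extend the perturbation of [3, Section 5]. Fix a vertex $r$ and a feasible starting basis, with tree $T^0$ and solution $x^0$. Let $\omega_v=1$ for $v\ne r$, and $\omega_r=1-n$. For $j\in T^0$ put $y_j=1$ if $x_j^0=0$ and $y_j=-1$ if $x_j^0=u_j$. All other $y_j$ are $0$.

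For $v$ in a starting block $B$ put $d_v=2|P(B)|+|B|$, and let $\kappa(S)=d(S)-|S|^2$. For starting blocks $B$ we then have

$$\kappa(P(B)\cup X)=|X|\,|B-X|\qquad(X\subseteq B). \tag{5}$$

Moreover $\kappa$ is submodular, with strict inequality for every incomparable pair of sets. The *perturbed problem* is (2) with $g$ replaced by

$$g'(S)=g(S)+\xi\bigl(n^2\kappa(S)+n(Ay)(S)+\omega(S)\bigr).$$

**Proposition 2.** *For all sufficiently small $\xi>0$, the starting basis is feasible for the perturbed problem. Every basis feasible for the perturbed problem is feasible for* (2). *It is also non-degenerate in the perturbed problem: no tree edge is at a bound, and only the initial sets are tight.*

**Proof.** Let $f$ be the flow on $T^0$ with $(Af)(B)=\omega(B)$ for all starting blocks $B$. Then $|f_j|\le n-1$. By (5), the perturbed starting solution is $x^0+\xi(ny+f)$, which obeys the bounds when $\xi$ is small. For $S=P(B)\cup X$ with $\emptyset\ne X\subsetneq B$, the perturbation increases the slack of $S$ by

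$$\xi\bigl(n^2\kappa(S)+\omega(S)-(Af)(S)\bigr)\ge\xi\bigl(n^2-(n-1)-(n-1)^2\bigr)>0.$$

Proposition 1 gives the first assertion. The second holds by continuity, as there are finitely many bases.

By strict submodularity, any two tight subsets of a cell are comparable in the perturbed problem. Hence every tight set has the form $P(B)\cup X$ with $X\subseteq B$. Suppose that such a set is tight with $\emptyset\ne X\ne B$, or that a tree edge is at a bound. Split $B$ at $X$, or delete that edge. The tree falls into two components; let $Z$ be the vertex set of the one not containing $r$.

All edges with exactly one end in $Z$ are at bounds, so $z(Z)$ is a signed sum of finite capacities. On the other hand,

$$z(Z)=\sum_{D\subseteq Z}\bigl(g'(P(D)\cup D)-g'(P(D))\bigr),$$

summed over the resulting blocks. The coefficient of $\xi$ on the right is an integer congruent to $|Z|$ modulo $n$, so it is not zero. Only finitely many values of $\xi$ permit an equality of this kind. ∎

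Fix such a $\xi$.

**Definition 1.** A basis is *strongly feasible* if it is feasible for the perturbed problem.

We make the choice in (iv) as follows.

(v) Choose the constraint that determines $\theta$ in the perturbed problem.

The new basis is strongly feasible, hence feasible for (2), so this choice is allowed by (iv). In the perturbed problem every pivot has $\theta>0$ and lowers the cost. This gives the following analogue of Cunningham's theorem, which we need as a tool (compare [2]).

**Theorem 1.** *With rule* (v) *the simplex algorithm is finite, whatever choices are made in* (i).

## 5. A scaling rule

We now specify the choice in (i). We keep a number $\epsilon>0$, a *price* $p_v$ for each vertex, and a *level* $\tau_B$ and a *ceiling* $\gamma_B$ for each block. Vertices inherit the level and ceiling of their block. A vertex $v$ is *low* if $p_v\le\gamma_v$. It is *cheapest* if it minimizes $p$ within its block. Put $q=p-\pi$, and let $R$ be the set of vertices minimizing $q$ over $V$. Every vertex of $R$ is cheapest.

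To *restart*, set $\epsilon=\delta$ and $p=\pi$, and go through the blocks of each cell in order. Give $B$ the level of its predecessor if there is one and that level is at least $\pi_B+\epsilon$. Otherwise put $\tau_B=\pi_B+2\epsilon$. Choose ceilings $\gamma_B\in(\tau_B-\epsilon,\tau_B)$ that decrease strictly along each run of blocks of equal level.

A *phase* repeats the following step until every price has increased by at least $8\epsilon$ since the phase began.

*Step.* Choose $w\in R$ maximizing $p_w-\gamma_w$. Let $B$ be its block, and let $B'$ be the next block in the cell, if there is one. Perform the first applicable operation.

- *Merge.* If $p_w\ge\gamma_B$ and $B'$ exists with $\tau_{B'}=\tau_B$, pivot by merging $B$ and $B'$. The merged block takes the level and ceiling of $B'$.
- *Lift.* If $p_w\ge\gamma_B$, give $B$ a new level $\tau'$. It is $\tau_{B'}$ if $B'$ exists and $\tau_{B'}\le\tau_B+2\epsilon$, and it is $\tau_B+\epsilon$ otherwise. Give $B$ a ceiling in $(\tau'-\epsilon,\tau')$, larger than $\gamma_{B'}$ if $\tau'=\tau_{B'}$.
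- *Enter.* If some available arc $a$ has $h(a)\in R$ and $c^p(a)\le-\epsilon$, pivot on $a$.
- *Raise.* Add to the prices in $R$ the largest common amount after which these vertices are still low and still minimize $q$, and every available arc with its head among them has $c^p\ge-\epsilon$.

Pivots use rule (v). When a block $D$ is split into $X$ and $D-X$, both parts keep the level, and $D-X$ keeps the ceiling $\gamma_D$. The part $X$ receives a ceiling larger than $\gamma_D$ but smaller than each of the following: $\tau_D$, every price in $X$ that exceeds $\gamma_D$, and the ceiling of the preceding block if that block has the same level. Thus a split does not change which vertices are low.

The *scaling simplex algorithm* (SSA) restarts and then runs phases. After each phase it halves $\epsilon$, and restarts if now $\delta<\epsilon$. It stops as soon as $\delta=0$ or unboundedness is detected. The remaining choices are arbitrary; one may use least indices and midpoints of intervals.

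**Theorem 2.** *From any feasible basis as defined in Section 2, SSA is a primal simplex method that solves* (2) *in*

$$O\bigl(n(m+nk)(m+n\log k)\bigr)$$

*pivots. If the costs are integers of magnitude at most $C$, where $C\ge1$, the number of pivots is also $O(n(m+nk)\log nC)$.*

In this section we show that SSA is well defined and count the pivots of one phase. The proof is completed in Section 6.

**Definition 2.** The prices are *rooted at* a block $B$ if, when $T$ is directed away from $B$, each of its arcs $a$ has $c^p(a)\le0$ and ends at a cheapest vertex.

For singleton blocks these are, up to orientation, the premultipliers of [13].

**Lemma 1.** *If the prices are rooted at some block, they are rooted at exactly those blocks that meet $R$.*

**Proof.** A tree arc has $c^p(a)=q_{t(a)}-q_{h(a)}$, and within a block $p$ and $q$ differ by a constant. Suppose that the prices are rooted at $B$. Then $q$ does not decrease as we go from a cheapest vertex of $B$, through the ends of successive tree arcs, to any other vertex. So $B$ meets $R$. If $D$ also meets $R$, the ends of all arcs on the path from $B$ to $D$ lie in $R$. Reversing these arcs shows that the prices are rooted at $D$. ∎

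**Lemma 2.** *The following hold at the start of every phase and after every step.*

(a) *The prices are rooted at some block.*

(b) *For a block $B$ and its successor $B'$, either $\tau_{B'}\ge\tau_B+\epsilon$, or $\tau_{B'}=\tau_B$ and $\gamma_{B'}<\gamma_B$. Also $p_v<\tau_v$ and $\gamma_v<\tau_v$ for all $v$.*

(c) *At most one block has no low vertex, and such a block meets $R$.*

(d) *Every available arc has $c^p\ge-2\epsilon$. Every vertex has $\tau_v-p_v\le8\epsilon$ and $\tau_v-\max(p_v,\gamma_v)\le2\epsilon$.*

*Furthermore, every pivot of SSA is allowed by* (i). *All arcs of its cycle have $c^p\le0$, and $\operatorname{in}(D)$ is low for every block $D$ on the cycle.*

**Proof.** After a restart we have $q=0$. Also $\epsilon\le\tau_v-p_v\le3\epsilon$, because each level is $2\epsilon$ plus the node number of the same or an earlier block. So (a)–(d) hold.

Assume that they hold before a step. If some block has no low vertex, then (c) gives $p_w>\gamma_w$. As $w$ is cheapest, that block must be $B$. Hence all blocks other than $B$ have low vertices, and in Enter and Raise so does $B$.

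*Case* 1: *Enter or Merge.* In Enter,

$$c^\pi(a)=c^p(a)-q_{t(a)}+q_{h(a)}\le c^p(a)<0.$$

In Merge, a cheapest vertex $v$ of $B'$ satisfies $p_v\le\gamma_{B'}<\gamma_B\le p_w$ and $q_v\ge q_w$, so $\pi_{B'}<\pi_B$. Thus the pivot is allowed.

Using Lemma 1, direct $T$ away from the block of $h(a)$ in Enter, and away from $B$ in Merge. After (ii), every block has exactly one incoming arc. This arc has $c^p\le0$ and ends at a cheapest vertex, which is low. For a merged block it is the arc into $B'$, since the cheapest vertices of $B\cup B'$ are those of $B'$. The directed cycle of the pivot consists of such arcs, which proves the last sentence of the lemma.

If an arc leaves, the prices are rooted at the block of its head, and all blocks have low vertices. If $D$ splits, then $X$ keeps the incoming arc and the low vertex $\operatorname{in}(D)$, and the prices are rooted at $D-X$. So (a) holds, and (c) follows from Lemma 1. The choice of ceilings preserves (b).

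The only arc that can become available is the opposite of an entering arc, and it has $c^p>0$. No price or level changes. A ceiling $\gamma_v$ decreases only in Merge, for $v\in B$, and there $p_v\ge\gamma_v$. So $\max(p_v,\gamma_v)$ does not decrease, and (d) holds.

*Case* 2: *Lift.* Every $v\in B$ has $p_v\ge\gamma_v$, so $\tau_v-p_v\le2\epsilon$ by (d). By (b), and because Merge does not apply, the level increases by between $\epsilon$ and $2\epsilon$. Afterwards every $v\in B$ satisfies

$$\tau_v-p_v\le4\epsilon,\qquad \tau_v-\max(p_v,\gamma_v)\le\epsilon. \tag{6}$$

The new ceiling exceeds the old level, so all vertices of $B$ are low. The new level and ceiling satisfy (b), and (a) is unaffected.

*Case* 3: *Raise.* The amount is positive, since no other operation applies, and it is less than $8\epsilon$ by (b) and (d). Every inequality $q_v\le q_{v'}$ is preserved, which gives (a). The limits on the amount give (b)–(d).

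It remains to justify halving $\epsilon$. By the end of a phase every price has increased by at least $8\epsilon$. So every vertex has been raised and, by (b) and (d), also lifted. The cases above show that once $v$ has been lifted, (6) persists for the rest of the phase. They also show that once $v$ has been raised, all available arcs into $v$ have $c^p\ge-\epsilon$ for the rest of the phase. Hence (d) holds with $\epsilon/2$ in place of $\epsilon$, and so do (a)–(c). ∎

**Lemma 3.** *If no price increases by more than $H\epsilon$ during a phase, then the phase is finite and has $O((m+nk)(H+1))$ pivots and lifts.*

**Proof.** When an edge leaves, its arc on the cycle has $c^p\le0$. Only the opposite arc remains available, and it has $c^p\ge0$. The head of that arc must gain at least $\epsilon$ before the edge can enter again. Thus each edge enters at most $2H+1$ times.

Each lift of $v$ adds at least $\epsilon$ to $\tau_v$, while $0<\tau_v-p_v\le8\epsilon$ throughout. So $v$ is lifted at most $H+8$ times.

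Let $\Psi$ be the number of ordered pairs $(v,v')$ in a common cell such that $v'$ is low and the block of $v'$ is not earlier than that of $v$. Then $0\le\Psi\le nk$, and $\Psi$ changes as follows.

- A raise leaves it unchanged.
- A merge does not increase it. A new pair would need $v'\in B$, and no vertex of $B$ is low after the merge.
- A split of $D$ creates no pair and destroys the pair $(\operatorname{out}(D),\operatorname{in}(D))$.
- A lift of $B$ creates at most $k|B|$ pairs.

Hence there are at most $nk(H+9)$ splits. Counting blocks shows that the merges outnumber the splits by less than $n$.

Finally, a raise is followed by another raise only if it enlarges $R$. So at most $n$ raises occur in succession. ∎

## 6. The number of pivots

In this section $g$, $x$ and $z$ refer to the perturbed problem. We may assume that $u$ is finite. Indeed, with $\xi$ fixed, replace the infinite capacities by one sufficiently large number. The non-degeneracy argument of Proposition 2 still applies, since that number either cancels in a signed sum of capacities or makes the sum too large in magnitude. The run is unchanged up to a pivot that would detect unboundedness.

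Say that a vector $\tau$ is *$\eta$-fitting* for a basis if it is constant on blocks, is non-decreasing along the blocks of each cell, and has $c^\tau(a)\ge-\eta$ for all available arcs. By Lemma 2(b) and (d), the levels of SSA are always $10\epsilon$-fitting.

**Lemma 4.** *If $\tau$ is $\eta$-fitting for one strongly feasible basis and $\tau'$ is $\eta'$-fitting for another, where $\eta,\eta'\ge0$, then $\operatorname{osc}(\tau-\tau')\le(n-1)(\eta+\eta')$.*

**Proof.** Let $x,x'$ be the basic solutions, and let $z=Ax$, $z'=Ax'$. If the assertion fails, there is a non-empty proper subset $S=\{v:\tau_v-\tau'_v\ge\alpha\}$ of $V$ such that every value of $\tau-\tau'$ on $S$ exceeds every value outside $S$ by more than $\eta+\eta'$.

Consider an edge $j$ with exactly one end in $S$. Let $a$ be its arc into $S$ and $\bar a$ the opposite arc. Then $c^\tau(a)+c^{\tau'}(\bar a)<-\eta-\eta'$. So $a$ is unavailable in the first basis, or $\bar a$ is unavailable in the second. In either case $j$ contributes at least as much to $z(S)$ as to $z'(S)$. If $j$ is in the first tree, it contributes strictly more, by non-degeneracy. Hence

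$$z(S)\ge z'(S),\quad\text{strictly if an edge of the first tree has exactly one end in } S. \tag{7}$$

Now fix a cell $W$, with blocks $B_1,\dots,B_\ell$ and initial sets $P_i$ in the first basis. Put $Q_0=\emptyset$ and $Q_i=\{v\in W:\tau'_v\le\tau_{B_i}-\alpha\}$. These sets are non-decreasing in $i$, and they are initial sets of the second basis. Since $S\cap B_i=Q_i\cap B_i$, inequality (3) applied to $Q_i$ gives

$$z(S\cap W)\le\sum_{i=1}^{\ell}\bigl(g(Q_i\cap P_i)-g(Q_i\cap P_{i-1})\bigr). \tag{8}$$

By non-degeneracy, (8) is strict if $\emptyset\ne S\cap B_i\ne B_i$ for some $i$.

The set $S\cap W$ is also the disjoint union of the sets $S_i=Q_i-(Q_{i-1}\cup P_{i-1})$, and

$$\begin{aligned}z'(S_i)&\ge g(Q_i)-g\bigl(Q_{i-1}\cup(Q_i\cap P_{i-1})\bigr)\\&\ge g(Q_i)-g(Q_{i-1})-g(Q_i\cap P_{i-1})+g(Q_{i-1}\cap P_{i-1}).\end{aligned}$$

As $Q_\ell=Q_\ell\cap P_\ell$, these lower bounds add up to the right side of (8). Summing over the cells gives $z(S)\le z'(S)$.

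Thus (7) and all instances of (8) are equalities. So $S$ is a union of blocks of the first basis, and no edge of the first tree joins it to its complement. This contradicts the connectivity of that tree. ∎

By Theorem 1 some strongly feasible basis has $\delta=0$. Fix its node numbers $\pi^*$, which are $0$-fitting. They are used only in the analysis.

Lemma 4 gives $\operatorname{osc}(\tau-\pi^*)\le10(n-1)\epsilon$ throughout SSA. Every tree edge has $|c^\tau_j|\le10\epsilon$, so $\operatorname{osc}(\tau-\pi)\le10(n-1)\epsilon$ as well. Writing $\sigma=\pi-\pi^*$, we conclude that

$$\operatorname{osc}\sigma\le20n\epsilon,\qquad\delta\le10n\epsilon. \tag{9}$$

To sharpen the first estimate, form a fixed list of *items*, each with a value $\nu$ and a weight $\mu$. Each edge $j$ gives an item of value $|c^{\pi^*}_j|$ and weight $1$. In each cell, each difference between consecutive distinct values of $\pi^*$ gives an item of that value and of weight $k$. There are fewer than $n$ items of the second kind, and none if $k=1$. Define

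$$\Lambda(\epsilon)=\sum_{\text{items with }\nu\le30n\epsilon}\min(\mu\nu,\,20n\epsilon).$$

Let $\epsilon_i$ be the value of $\epsilon$ in phase $i$. Put $\lambda_i=\min(\Lambda(\epsilon_i)/\epsilon_i,\,20n)$ and $\lambda_0=0$.

**Lemma 5.** *Throughout phase $i$ we have $\operatorname{osc}\sigma\le\lambda_i\epsilon_i$. Moreover $\lambda_i\ge\frac12$ for every phase, and $\sum_i\lambda_i=O(n(m+n\log k))$.*

**Proof.** Write $\epsilon=\epsilon_i$. Any two vertices are joined by a route consisting of distinct tree edges and at most one jump inside each block. Across a tree edge, $\sigma$ changes in absolute value by the value of that edge's item. Across a jump from $v$ to $v'$ it changes by $|\pi^*_v-\pi^*_{v'}|$, which is a sum of values of distinct items of the cell.

By (9), all items so used have value at most $20n\epsilon$. None is used more often than its weight, because a cell has at most $k$ blocks. Together with (9) this gives $\operatorname{osc}\sigma\le\Lambda(\epsilon)$, and the first assertion follows.

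At the start of the phase $\delta\ge\epsilon$. The violation is attained by an arc of an edge $j$, or by two vertices $v,v'$ of one cell. Let $\beta$ be $|c_j^{\pi^*}|$ or $|\pi^*_v-\pi^*_{v'}|$, respectively. Then $|\beta-\delta|\le\operatorname{osc}\sigma$, so $\beta\le30n\epsilon$ by (9). As $\beta$ is a sum of values of distinct items,

$$\Lambda(\epsilon)\ge\min(\beta,20n\epsilon)\ge\delta-\operatorname{osc}\sigma\ge\epsilon-\Lambda(\epsilon).$$

Hence $\lambda_i\ge\frac12$.

Finally, fix an item with $\nu>0$. The ratio $\nu/\epsilon_i$ at least doubles from one phase to the next, and the item counts only while this ratio is at most $30n$. Its contribution to $\sum_i\Lambda(\epsilon_i)/\epsilon_i$ is therefore at most

$$\sum_{s\ge0}\min(30n\mu2^{-s},\,20n)=O(n(1+\log\mu)).$$

Summing over the items completes the proof. ∎

**Lemma 6.** *During phase $i$ no price increases by more than $(16+2\lambda_i+2\lambda_{i-1})\epsilon_i$.*

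**Proof.** Let $e=p-\pi^*=q+\sigma$. Immediately after a vertex $w$ is raised it minimizes $q$, so Lemma 5 gives

$$e_w\le e_v+\lambda_i\epsilon_i\qquad\text{for all }v. \tag{10}$$

Prices never decrease within a phase, and $p_w$ changes only when $w$ is raised. Thus (10) holds from the first raise of $w$ to the end of the phase. In particular, a completed phase ends with $\operatorname{osc}e\le\lambda_i\epsilon_i$.

Let $e^0$ be the value of $e$ at the start of phase $i$. After a restart $e^0=\sigma$, so $\operatorname{osc}e^0\le\lambda_i\epsilon_i$. Otherwise $\operatorname{osc}e^0\le\lambda_{i-1}\epsilon_{i-1}=2\lambda_{i-1}\epsilon_i$.

A single raise adds less than $8\epsilon_i$. So at every moment of the phase, including its end, some vertex $v$ has gained less than $16\epsilon_i$. By (10), any vertex $w$ that has been raised then satisfies

$$e_w-e^0_w\le16\epsilon_i+\lambda_i\epsilon_i+\operatorname{osc}e^0.$$

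This gives the stated bound. ∎

**Proof of Theorem 2.** By Lemma 2, every pivot is a primal simplex pivot. By Lemmas 3 and 6 and the inequality $\lambda_i\ge\frac12$, phase $i$ is finite and has $O((m+nk)(\lambda_i+\lambda_{i-1}))$ pivots. Lemma 5 shows that there are finitely many phases, and gives the first bound.

For integer costs, $\epsilon_1\le nC$, and every phase starts with $\delta\ge1$. Hence $\epsilon_i\ge1/(10n)$ by (9). So there are $O(\log nC)$ phases, each with $\lambda_i\le20n$, which gives the second bound. ∎

The same lemmas bound the numbers of phases, lifts and raises by polynomials in $n$ and $m$. A ratio test needs at most one submodular function minimization for each block on the cycle. Suppose that $g$ is finite-valued and given by an evaluation oracle. Iwata's algorithm [11] minimizes such a function with polynomially many evaluations, additions, subtractions and comparisons, so $\xi$ can be kept as a symbol and compared lexicographically. In this case SSA as a whole uses a number of arithmetic operations and oracle calls polynomial in $n$ and $m$.

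## 7. Initial solutions

The special form of our bases places no restriction on the starting extreme point.

**Proposition 3.** *Every extreme point $x$ of the feasible region of* (2) *is the basic solution of a basis as defined in Section 2.*

**Proof.** The tight subsets of a cell are closed under union and intersection. Take a maximal chain of them as the initial sets. Every tight set $S$ is then a union of blocks, because $P(B)\cup(S\cap B)$ is tight for each block $B$ of its cell.

The edges strictly between their bounds form a forest on the blocks. Otherwise a small flow could be sent either way around a cycle without changing any $z(B)$, and $x$ would not be extreme.

While this forest is disconnected, merge two consecutive blocks that lie in different components. If there are no such blocks, each cell lies within one component, and by our connectivity assumption we can add an edge joining two components. The process ends with a spanning tree, and the other edges are assigned to $L$ and $U$ according to $x$. ∎

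Non-degenerate pivots move along edges of the feasible region, so Theorem 2 has a geometric consequence.

**Corollary 1.** *If* (2) *has an optimum, then from every extreme point there is a path of $O(n(m+nk)(m+n\log k))$ edges of the feasible region to an optimal extreme point, along which the cost strictly decreases.*

## 8. The minimum cost flow problem

When $k=1$ there are no merges or splits, and our bases are all the usual spanning tree bases. SSA is then a close variant of Orlin's algorithm. The improved bound comes from Lemmas 5 and 6, which charge the movement of prices in each phase to the optimal reduced costs.

Suppose that the starting basis is strongly feasible in the sense of [3]. We have $\kappa=0$, and by [3, Theorems 3 and 6] we may take $y=0$. The perturbation is then Cunningham's, and rule (v) selects the same edge as his combinatorial leaving rule. Since $n\le m+1$, Theorem 2 gives the following.

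**Corollary 2.** *If the entering edges are chosen by SSA, the algorithms MSA and MUSA of* [3] *stop after $O(nm^2)$ pivots.*

## 9. The polymatroid intersection problem

Let $g_1,g_2$ be polymatroid rank functions on a set $N$ of $s$ elements, with $g_1(N)=g_2(N)$. We seek a common base of minimum cost.

Take two copies of $N$ as cells. Join each element of the first copy to its mate in the second by an edge of infinite capacity. Put $g(S)=g_1(N-S)-g_1(N)$ on the first cell and $g(S)=g_2(S)$ on the second. The constraints of (2) are then the usual constraints for a common base, with $n=2s$ and $m=k=s$.

**Corollary 3.** *From any extreme common base of two polymatroids on $s\ge2$ elements, SSA reaches a minimum cost common base in $O(s^4\log s)$ pivots. For integer costs of magnitude at most $C$, where $C\ge 1$, it needs $O(s^3\log sC)$ pivots.*

For matroids, the guided sequences of [15] have a better bound. Corollary 3 allows arbitrary real-valued rank functions and uses no guide.
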